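\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal Dimension Dependence for Density Estimation\\ via Hierarchical Tensor Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

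\begin{document}
\maketitle

\begin{abstract}
Hierarchical tensor sketching, due to Peng, Chen, Stoudenmire and Khoo, estimates a $d$-dimensional density from $N$ samples by solving small linear systems. The known bound on its Frobenius error is of order $c^{\log_2 d}/\sqrt N$, where $c$ depends on the conditioning of these systems. We prove that the same algorithm has \emph{relative} Frobenius error $O(K\sqrt{sd\log(e/\delta)/N})$ with probability $1-\delta$. Here $K$ is a local condition number and $s$ is the total influence of the sketches, which is bounded for cluster bases of fixed order and rank. The bound already holds for sample sizes linear in $d$. Its dependence on $d$, $N$ and $\delta$ is minimax optimal, even for Ising chains, and its dependence on $s$ is sharp for the algorithm. We also obtain a first-order expansion of the estimator, entrywise relative bounds, and a bound for densities that are only approximately of low rank.
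\end{abstract}

\noindent\textit{Keywords:} Hierarchical Tensor Decomposition, Sketching, Density Estimation, Minimax Rate, Stein's Method

\section{Introduction}

Let $p^*$ be a probability density on $\cX=[n_1]\times\cdots\times[n_d]$, and let $y^1,\dots,y^N$ be independent samples from it. A density estimator has to turn the empirical distribution
\[
\hat p=\frac1N\sum_{i=1}^N\delta_{y^i}
\]
into an approximation of a tensor with exponentially many entries. Peng, Chen, Stoudenmire and Khoo \cite{PCSK} do this with a tensor network on a balanced binary tree. Each core is computed from a few empirical moments, and no optimization is involved. The method has since been used for Fokker--Planck equations \cite{TY}, and nonnegative versions of the format have been developed \cite{TCY}.

The main theorem of \cite{PCSK} concerns the output $\tilde p$ of this algorithm. If $p^*$ has low hierarchical rank and the sketches are orthonormal and preserve these ranks, then with probability at least $1-\delta$,
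\begin{equation}\label{eq:old}
\|\tilde p-p^*\|_F\le\tilde C\,\bigl(c_{A^\dagger}^2c_pc_{\tilde p}+c_{A^\dagger}^2c_p^2\bigr)^{\log_2d}\;
\frac{\log(2\tilde r_{\max}d\log_2d/\delta)}{\sqrt N}.
\end{equation}
Here $c_{A^\dagger}$ bounds the pseudo-inverses of the sketched unfoldings, $c_p\ge\|p^*\|_F$, and $\tilde r_{\max}$ is the sketch size. The constants $c_{\tilde p}$ and $\tilde C$ depend on the computed network. Since a condition number is paid at every level, the exponent of $d$ in \eqref{eq:old} can be arbitrarily large. Moreover, $\|p^*\|_F$ is usually exponentially small, so the informative quantity is the relative error $\|\tilde p-p^*\|_F/\|p^*\|_F$. This is the quantity reported in the experiments of \cite{PCSK}, where it grows slowly with $d$.

In this paper we determine how the relative error of this algorithm depends on the dimension. The condition number is paid only once. In addition, the errors of the $2d-1$ cores accumulate like a random walk, although all cores are computed from the same samples.

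\subsection{Prior work}

The proof of \eqref{eq:old} is a recursion over levels, inspired by the analysis of tensor-train cross approximation in \cite{Qin}. For related estimators, the errors of the cores have been added by the triangle inequality. This gives a rate $d/\sqrt N$ and a sample size quadratic in $d$. Such a bound is proved for tree tensor network states in \cite{THKY}, which extends the tensor-train method of \cite{Hur}. The error bounds for spectral estimators of hidden Markov and latent tree models \cite{HKZ,PSX,FRU} also grow at least linearly with the number of variables. For the quantum version of the problem, \cite{Tomo} proves a quadratic upper bound and a linear lower bound on the sample size in Frobenius norm, and conjectures that further training improves the former. The relative error of a different tensor-train estimator is analyzed in \cite{PYKW}, for a class of low-order perturbations of a product density.

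Sample sizes nearly linear in $d$ are known for fully observed tree graphical models, in total variation and Kullback--Leibler divergence \cite{BGPV,DP}. Those results use a factorization into low-dimensional conditional distributions, which a general low-rank density does not have. We are not aware of an earlier bound of order $\sqrt{d/N}$ for hierarchical tensor sketching.

Our proof draws on several existing ideas. Spectral estimators were interpreted as instrumental variable regressions in \cite{HDG}, and Lemma~\ref{lem:exact}(d) is an identity of that kind. The fact that exact recovery survives a perturbation of the singular subspaces is used in \cite{HKZ}. Our moment inequality follows the approach to concentration by Stein's method in \cite{Chatterjee}. Related inequalities are known for conditionally centered functions of independent variables \cite{BKZ} and for products of independent random matrices \cite{HNTW}. In our problem both the variables and the factors are dependent.

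\subsection{Contributions}

\begin{enumerate}
\item For the unmodified algorithm, we show that
\[
\frac{\|\tilde p-p^*\|_F}{\|p^*\|_F}\le CK\sqrt{\frac{s\,d\log(e/\delta)}{N}}
\]
once $N\ge CK^2(s+m)d\log(e/\delta)$, where $m$ is the size of a core (Theorem~\ref{thm:main}). No constant depends on the samples. In the setting of \eqref{eq:old}, the factor with exponent $\log_2d$ becomes $(c_{A^\dagger}c_p)^4\sqrt{sd}$ (Corollary~\ref{cor:ortho}). We always have $s\le2d$, and $s$ is bounded independently of $d$ for the cluster sketches of \cite{PCSK} with fixed order and rank.
\item No estimator has a better dependence on $d$, $N$ and $\delta$ (Theorem~\ref{thm:lower}). The factor $\sqrt s$ is attained by the algorithm over the whole range of $s$ (Proposition~\ref{prop:sharp}).
\item We identify the error up to second order as an average of independent terms. We also treat densities close to a low-rank one (Corollary~\ref{cor:miss}) and, under a mixing condition, single entries and the $\chi^2$ distance (Theorem~\ref{thm:weighted}).
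\item For one-dimensional Gibbs densities with a fixed finite-range pair interaction, all constants are bounded independently of $d$ (Proposition~\ref{prop:gibbs}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:method} recalls the estimator and explains the idea of the analysis. Section~\ref{sec:error} contains the upper bounds. Section~\ref{sec:examples} treats Ising-like models and proves the lower bounds, and Section~\ref{sec:conclusion} concludes. The moment inequalities and the lemmas behind the main theorem are proved in the two appendices.

\subsection{Notations}

Let $d=2^L$ with $L\ge1$. For $0\le l\le L$, the set $\cN_l$ consists of the $2^l$ nodes $v=(l,k)$, $k\in[2^l]$. The cluster of $v$ is $\cC_v=\{(k-1)2^{L-l}+1,\dots,k2^{L-l}\}$. We write $\cN$ for the set of all $2d-1$ nodes and $o$ for the root. The children of an internal node $v$ are always called $a$ and $b$.

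The sets of values of $x_{\cC_v}$ and of $x_{[d]\setminus\cC_v}$ are $\cI_v$ and $\cJ_v$. The unfolding of a tensor $f$ at $v$ is the matrix $f(\cI_v;\cJ_v)$, and $P_v=p^*(\cI_v;\cJ_v)$. The marginals of $p^*$ on $\cC_v$ and on its complement are $\mu_v$ and $\nu_v$. If the rows of a matrix $S$ are indexed by the values of some of the variables, then $S(x)$ is the row selected by $x\in\cX$, written as a column vector.

We use $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ or simply $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. For a random vector $X$ we put $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. The rank-$r$ truncated SVD is denoted by $\cP_r$. Throughout, $Y$ has law $p^*$.

\section{The hierarchical tensor-network estimator}\label{sec:method}

\subsection{Algorithm}

A family of matrices $(M_v)_{v\in\cN}$ of compatible sizes defines
\[
f_v=M_v\quad\text{at a leaf},\qquad f_v=(f_a\otimes f_b)M_v\quad\text{at an internal node}.
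\]
When $M_o$ has one column, we call the tensor $f_o$ the \emph{network with cores} $M_v$.

For each $v\ne o$, fix a rank $r_v$ and sketch matrices $S_v$ and $T_v$, with rows indexed by $\cI_v$ and $\cJ_v$. Random sketches are drawn independently of the samples, and we condition on them. At the root, $S_o$ is the all-ones vector, $T_o=1$ and $r_o=1$. Let $\Phi_v=S_a\otimes S_b$ at an internal node and $\Phi_v=I$ at a leaf. Define
\[
A_v=S_v^TP_vT_v=\E\bigl[S_v(Y)T_v(Y)^T\bigr],\qquad
B_v=\Phi_v^TP_vT_v=\E\bigl[\Phi_v(Y)T_v(Y)^T\bigr],
\]
and let $\hat A_v,\hat B_v$ be the corresponding sample averages. The estimator $\tilde p$ is the network with cores
\begin{equation}\label{eq:estimator}
\hat B_v\,\bigl(\cP_{r_v}(\hat A_v)\bigr)^\dagger,\qquad v\in\cN.
\end{equation}
This is the tensor returned by Algorithm~1 of \cite{PCSK}. There each pseudo-inverse is absorbed into the core above its edge, and here into the core below it, which gives the same contraction. We allow ranks and sketch sizes to vary within a level.

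\subsection{Main idea}\label{sec:idea}

\begin{assumption}\label{ass}
For every $v$ we have $\rank A_v=\rank P_v=r_v$, and $\|S_v(x)\|\le1$, $\|T_v(x)\|\le1$ for all $x$.
\end{assumption}

The rank condition is equivalent to the range conditions assumed in \cite{PCSK}. The bounds on the rows are only a normalization, because rescaling a sketch does not change $\tilde p$. They hold automatically for sketches with orthonormal columns.

Let $A_v=U_v\Sigma_vV_v^T$ be a thin SVD, with $\Sigma_v$ of size $r_v\times r_v$ and $U_o=\Sigma_o=V_o=1$. Put
\[
\bar S_v=S_vU_v,\qquad \bar T_v=T_vV_v,\qquad p_v=P_v\bar T_v,\qquad u_v=p_v\Sigma_v^{-1}.
\]
At an internal node let $Q_v=U_a\otimes U_b$ and $W_v=u_a\otimes u_b$. At a leaf let $Q_v=W_v=I$. Finally define
\[
\bar\Phi_v=\Phi_vQ_v,\qquad H_v=\bar\Phi_v^Tu_v,\qquad
\xi_v(y)=\bigl(\bar\Phi_v(y)-H_v\bar S_v(y)\bigr)\bar T_v(y)^T.
\]

\begin{lemma}\label{lem:exact}
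Under Assumption~\ref{ass}, the following hold for every $v$.
\begin{enumerate}
\item[(a)] $\bar S_v^Tu_v=I$ and $P_v=u_v\bar S_v^TP_v$.
\item[(b)] $u_v=W_vH_v$. Hence $p^*=u_o$ is the network with cores $H_v$.
\item[(c)] $P_vT_v=p_vV_v^T$ and $B_v=Q_vH_v\Sigma_vV_v^T$.
\item[(d)] $\E\bigl[\xi_v(Y)\mid Y_{[d]\setminus\cC_v}\bigr]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bar S_v^Tp_v=\Sigma_v$, so $\bar S_v^Tu_v=I$. The $r_v$ columns of $u_v$ are therefore a basis of the range of $P_v$, and $u_v\bar S_v^T$ is a projection onto that range. This proves (a).

Part (b) is trivial at a leaf. At an internal node, reshape a column of $u_v$ into an $\cI_a\times\cI_b$ matrix. Its columns lie in the range of $P_a$ and its rows lie in the range of $P_b$. It is thus fixed by $(u_a\bar S_a^T)\otimes(u_b\bar S_b^T)=W_v\bar\Phi_v^T$.

By (a), $P_vT_v=u_vU_v^TA_v=u_v\Sigma_vV_v^T$. At every node $S_v^Tu_v=A_vV_v\Sigma_v^{-1}=U_v$, so $\Phi_v^TW_v=Q_v$. Together with (b), this gives (c).

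Again by (a), $(\bar\Phi_v^T-H_v\bar S_v^T)P_v=\bar\Phi_v^T(P_v-u_v\bar S_v^TP_v)=0$. Read column by column, this says that $\bar\Phi_v(Y)-H_v\bar S_v(Y)$ has mean zero given $Y_{[d]\setminus\cC_v}$. Since $\bar T_v(Y)$ is a function of $Y_{[d]\setminus\cC_v}$, (d) follows.
\end{proof}

Let $E_v$ be the space of matrices of the shape of $H_v$. For $z=(z_v)\in\prod_vE_v$, let $F(z)$ be the network with cores $H_v+z_v\Sigma_v^{-1}$. The map $F$ is affine in each $z_v$, so
\begin{equation}\label{eq:expansion}
F(z)=\sum_{R\subseteq\cN}F_R[z_R],\qquad F_\emptyset=p^*,
\end{equation}
where $F_R$ is multilinear in $z_R=(z_v)_{v\in R}$. Set
\begin{equation}\label{eq:ZL}
Z_v=\frac1N\sum_{i=1}^N\xi_v(y^i),\qquad \cL=\sum_{v\in\cN}F_{\{v\}}[Z_v].
\end{equation}

The analysis has three steps. First, $\tilde p=F(z)$ at a point $z$ that differs from $Z$ only at second order. Second, $F_R[z_R]$ is obtained by applying $|R|$ operators to $p^*$, one for each node of $R$. Its size relative to $p^*$ is thus controlled by $|R|$, whatever the depth of the tree. Third, Lemma~\ref{lem:exact}(d) forces cancellation in the sum \eqref{eq:expansion} at every order, which turns the factor $d$ of the triangle inequality into $\sqrt d$.

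\subsection{Choice of sketch function}

The amount of cancellation depends on the sketches. Let $Y^{(v)}$ be obtained from $Y$ by redrawing $Y_{\cC_v}$ from its conditional law given $Y_{[d]\setminus\cC_v}$. The \emph{total influence} of a vector-valued function $f$ on $\cX$ is
\[
\Inf(f)=\max_{0\le l\le L}\ \sum_{v\in\cN_l}\E\|f(Y)-f(Y^{(v)})\|.
\]
We say that $f$ has \emph{order at most $t$} if it is a sum of functions that each depend on at most $t$ variables. This covers the cluster bases of \cite{PCSK} and all their linear combinations, including the randomized ones. Part (c) below is the symmetrization argument of \cite{NS}; see also \cite{FHKL}.

\begin{prop}\label{prop:inf}
Let $f:\cX\to\R^r$ satisfy $\|f(x)\|\le1$ for all $x$. For any density $p^*$:
\begin{enumerate}
\item[(a)] $\Inf(f)\le2d$;
\item[(b)] $\Inf(f)\le2t$ if $f$ depends on at most $t$ variables;
\item[(c)] $\Inf(f)\le6t^2\sqrt r$ if $f$ has order at most $t$.
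\end{enumerate}
\end{prop}

\begin{proof}
The clusters of a level are disjoint and each contributes at most $2$. This gives (a) and (b).

For (c), fix a level $l$, a point $y$, and points $y^{(v)}$, $v\in\cN_l$, with $y^{(v)}=y$ outside $\cC_v$. Let $g$ be a scalar function of order at most $t$, and let $\mathcal U\subseteq\cN_l$. For each $v\in\mathcal U$ independently, replace $y_{\cC_v}$ by $y^{(v)}_{\cC_v}$ with probability $\theta$. The mean $\varphi(\theta)$ of $g$ at the resulting point is a polynomial of degree at most $t$, bounded by $\|g\|_\infty$ on $[0,1]$. Markov's inequality for polynomials gives
\[
\Bigl|\sum_{v\in\mathcal U}\bigl(g(y^{(v)})-g(y)\bigr)\Bigr|=|\varphi'(0)|\le2t^2\|g\|_\infty.
\]
Treating positive and negative differences separately, we get $\sum_{v\in\cN_l}|g(y^{(v)})-g(y)|\le4t^2\|g\|_\infty$. Apply this to $g=\langle\gamma,f\rangle$ and average over a standard Gaussian vector $\gamma\in\R^r$. The result is $\sqrt{2/\pi}\sum_v\|f(y^{(v)})-f(y)\|\le4t^2\sqrt r$, which implies (c).
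\end{proof}

\section{Analysis of estimation error}\label{sec:error}

The bounds involve the following quantities, none of which depends on the samples.
\begin{enumerate}
\item $\sigma\in(0,1]$ is the smallest diagonal entry among the matrices $\Sigma_v$.
\item The local condition number is
\[
K=h\max\{\kappa,1/\sigma\},\qquad\text{where}\quad
h=1+\max_v\|H_v\|_2,\quad \kappa=\max_v\|W_v\|_2\|p_v^\dagger\|_2.
\]
Each term in these maxima involves one node and its children. Since $\|B_v\|_2\le1$, Lemma~\ref{lem:exact}(c) gives $h\le2/\sigma$.
\item $m=\max_v\dim E_v$ is the size of the largest core. Thus $m\le\max\{r^3,nr\}$ with $r=\max_vr_v$ and $n=\max_in_i$.
\item $s=\max_v\max\{1,\Inf(\bar S_v),\Inf(\bar T_v)\}$. By Proposition~\ref{prop:inf}, $s\le2d$ always, and $s\le6t^2\sqrt r$ for sketches of order at most $t\ge1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{ass} holds, let $0<\delta<1$, and put $\lambda=\log(e/\delta)$. If
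\begin{equation}\label{eq:N}
N\ge CK^2(s+m)\,d\,\lambda,
\end{equation}
then with probability at least $1-\delta$,
\begin{align}
\|\tilde p-p^*\|_F&\le CK\sqrt{\frac{s\,d\,\lambda}{N}}\;\|p^*\|_F,\label{eq:main}\\
\|\tilde p-p^*-\cL\|_F&\le CK^2\,\frac{(s+\sqrt m)\,d\,\lambda}{N}\;\|p^*\|_F.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coeff}(a), $\|F_R[z_R]\|_F\le\|p^*\|_F\prod_{v\in R}\kappa\|z_v\|$ for every $R$. Since $\kappa\le K/h$ and $K\ge1/\sigma$, Lemma~\ref{lem:assemble} applies with $\omega\equiv1$ and $\Lambda=K$.
\end{proof}

\begin{remark}
Up to constants and the replacement of $s$ by $s+m$, condition \eqref{eq:N} says that the relative error in \eqref{eq:main} is at most one. The term $\cL$ is an average of $N$ independent centered tensors. So \eqref{eq:second} gives the leading term of the error for each individual $p^*$, and does so for $N$ linear in $d$.
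\end{remark}

The next statement allows a direct comparison with \eqref{eq:old}.

\begin{cor}\label{cor:ortho}
In the setting of Theorem~\ref{thm:main}, suppose that $S_v,T_v$ have orthonormal columns and $\|A_v^\dagger\|_2\le c_{A^\dagger}$ for all $v\neq o$, and that $\|p^*\|_F\le c_p$. Then $K\|p^*\|_F\le2(c_{A^\dagger}c_p)^4$. Hence, under \eqref{eq:N}, with probability at least $1-\delta$,
\[
\|\tilde p-p^*\|_F\le2C\,(c_{A^\dagger}c_p)^4\sqrt{\frac{s\,d\log(e/\delta)}{N}}.
\]
\end{cor}

\begin{proof}
For $v\ne o$ we have $\|A_v\|_2\le\|p^*\|_F\le1$. Hence $1/\sigma\le c_{A^\dagger}$, and $\kappa_0=\|p^*\|_F/\sigma$ lies between $1$ and $c_{A^\dagger}c_p$. Orthonormality gives $\|H_v\|_2\le\|u_v\|_2\le\kappa_0$ for all $v$. Also $\|p_v^\dagger\|_2\le1/\sigma$, because $\bar S_v^Tp_v=\Sigma_v$ for $v\ne o$ and $\|p_o\|=\|p^*\|_F\ge\sigma$. Thus $h\le2\kappa_0$, $\kappa\le\kappa_0^2/\sigma$ and $K\|p^*\|_F\le2\kappa_0^4$.
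\end{proof}

Because \eqref{eq:main} has a sub-Gaussian tail, a change of measure extends it to data whose law does not have low rank.

\begin{cor}\label{cor:miss}
Let $p^*$ satisfy Assumption~\ref{ass}, but draw the samples from an arbitrary density $p^\circ$ with $D=\log\sum_xp^\circ(x)^2/p^*(x)<\infty$. Put $\lambda=2\log(e/\delta)+ND$. If \eqref{eq:N} holds for this $\lambda$, then with probability at least $1-\delta$,
\[
\|\tilde p-p^\circ\|_F\le\|p^\circ-p^*\|_F+CK\sqrt{sd\Bigl(D+\frac{2\log(e/\delta)}N\Bigr)}\;\|p^*\|_F.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, the set of samples on which \eqref{eq:main} fails for this $\lambda$ has probability at most $e^{1-\lambda}\le\delta^2e^{-ND}$ under $(p^*)^{\otimes N}$. The likelihood ratio of $(p^\circ)^{\otimes N}$ to $(p^*)^{\otimes N}$ has second moment $e^{ND}$. By the Cauchy--Schwarz inequality, the same set has probability at most $\delta$ under $(p^\circ)^{\otimes N}$.
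\end{proof}

The argument also applies to other quadratic losses. For a weight $\omega:\cX\to[0,\infty)$, write $\|f\|_\omega^2=\sum_x\omega(x)f(x)^2$.

\begin{theorem}\label{thm:weighted}
Suppose Assumption~\ref{ass} holds, and that for some $\psi\ge1$ we have, pointwise on $\cX$,
\begin{equation}\label{eq:mixing}
\mu_a\mu_b\nu_v\le\psi p^*\quad\text{at internal nodes},\qquad \nu_v\le\psi p^*\quad\text{at leaves}.
\end{equation}
Then for every fixed weight $\omega$, Theorem~\ref{thm:main} holds with $\|\cdot\|_\omega$ in place of $\|\cdot\|_F$ and $2\psi\sigma^{-4}$ in place of $K$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:coeff}(b) with Lemma~\ref{lem:assemble} for $\Lambda=2\psi\sigma^{-4}$, using $h\le2/\sigma$.
\end{proof}

\begin{remark}
If $\omega$ is the indicator of one point $x$, Theorem~\ref{thm:weighted} bounds $|\tilde p(x)/p^*(x)-1|$, however small $p^*(x)$ is. If $\omega=1/p^*$, it bounds $(\sum_x(\tilde p(x)-p^*(x))^2/p^*(x))^{1/2}$, and therefore also $\|\tilde p-p^*\|_1$.
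\end{remark}

\section{Examples and lower bounds}\label{sec:examples}

\subsection{One-dimensional Ising-like models}

Fix $n$, a range $k\ge1$ and functions $J_0,\dots,J_k:[n]^2\to\R$. On $[n]^d$ consider
\begin{equation}\label{eq:gibbs}
p^*(x)\propto\exp\Bigl(\sum_{0\le j-i\le k}J_{j-i}(x_i,x_j)\Bigr).
\end{equation}
Both one-dimensional models of \cite{PCSK} have this form, with $n=k=2$. For $v\ne o$, let $\partial_v^-$ be the set of sites of $\cC_v$ within distance $k$ of its complement. Let $\partial_v^+$ be the set of sites of the complement within distance $k$ of $\cC_v$. The \emph{boundary sketches} $S_v(x)$ and $T_v(x)$ are the coordinate vectors indexed by $x_{\partial_v^-}$ and $x_{\partial_v^+}$.

\begin{prop}\label{prop:gibbs}
For the model \eqref{eq:gibbs} with boundary sketches, Assumption~\ref{ass} holds with ranks $r_v\le n^{2k}$, and $s\le4k$. Condition \eqref{eq:mixing} holds, and $K$, $\psi$ and $1/\sigma$ are bounded independently of $d$.
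\end{prop}

\begin{proof}
Each boundary set has at most $2k$ sites, so $s\le4k$ by Proposition~\ref{prop:inf}(b). Below, ``bounded'' and $\asymp$ refer to constants independent of $d$ and $v$.

For $v\neq o$ write $p^*(x)=f(x_{\cC_v})\,\Gamma(x_{\partial_v^-},x_{\partial_v^+})\,g(x_{[d]\setminus\cC_v})$, where $\Gamma$ collects the interactions across the cut. The matrix $\Gamma$ takes finitely many values as $d$ and $v$ vary. With $D_f=\operatorname{diag}(f)$ and $D_g=\operatorname{diag}(g)$,
\[
P_v=D_fS_v\Gamma T_v^TD_g,\qquad P_vT_v=D_fS_v\Gamma D_2,\qquad A_v=D_1\Gamma D_2,
\]
where $D_1=S_v^TD_fS_v$ and $D_2=T_v^TD_gT_v$. Changing the boundary variables changes $f$ and $g$ by bounded factors. Hence $D_1$, $D_2$ and $S_v^TD_f^2S_v$ are positive diagonal matrices with bounded condition numbers. It follows that $\rank A_v=\rank\Gamma=\rank P_v$. It also follows that the nonzero singular values of $A_v$ are comparable to one another, and so are those of $P_vT_v$.

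The matrix $A_v$ has a bounded number of nonnegative entries, which sum to one. Therefore $\sigma\asymp1$ and $h\asymp1$. The matrix $P_vT_v=p_vV_v^T$ is nonnegative, has a bounded number of columns, and has row sums $\mu_v$. Therefore all singular values of $p_v$ and $u_v$ are $\asymp\|\mu_v\|_F$. The last statement is trivial at the root.

Removing a bounded number of interactions changes $p^*$ by a bounded factor and makes the variables in $\cC_a$, $\cC_b$ and $[d]\setminus\cC_v$ three independent groups. So $p^*\asymp\mu_a\mu_b\nu_v$. In the same way $p^*\asymp\nu_v$ at a leaf, and $\psi$ is bounded. Summing \eqref{eq:mixing} over $\cJ_v$ gives $\mu_a\mu_b\le\psi\mu_v$, so
\[
\|W_v\|_2\|p_v^\dagger\|_2\asymp\|\mu_a\|_F\|\mu_b\|_F/\|\mu_v\|_F\le\psi
\]
at internal nodes. At a leaf, $\|p_v^\dagger\|_2\asymp1/\|\mu_v\|_F\le\sqrt n$. Hence $\kappa$ and $K$ are bounded.
\end{proof}

For these models, at any fixed temperature, $O(d\log(e/\delta)/\varepsilon^2)$ samples thus suffice for relative Frobenius error $\varepsilon\le1$.

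\subsection{A minimax lower bound}

Consider the nearest-neighbor Ising chain
\[
\pi_\theta(x)=\frac12\prod_{i=1}^{d-1}\Gamma_\theta(x_i,x_{i+1}),\qquad
\Gamma_\theta=\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix},\qquad \frac23\le\theta\le\frac34.
\]
The matrices $\Gamma$ in the last proof are now $\Gamma_\theta$, $\Gamma_\theta\otimes\Gamma_\theta$, or two rows of the latter. Their singular values lie in $[1/9,1]$, so the constants of Proposition~\ref{prop:gibbs} are uniform in $\theta$. Also
\begin{equation}\label{eq:isingnorm}
\|\pi_\theta\|_F^2=\tfrac12\,g(\theta)^{d-1},\qquad g(\theta)=\theta^2+(1-\theta)^2\ge\tfrac59.
\end{equation}

\begin{remark}
If the boundary sketches are rescaled to be orthonormal, then $c_{A^\dagger}\ge2^{d/2-2}$ and $c_{A^\dagger}c_p\ge\frac14(10/9)^{(d-1)/2}$. On this family the prefactor in \eqref{eq:old} is therefore $e^{\Omega(d\log d)}$. Theorem~\ref{thm:main} gives relative error $O(\sqrt{d\log(e/\delta)/N})$ for the same output.
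\end{remark}

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $0<\delta\le1/5$ and $\varepsilon=\min\{1,\sqrt{d\log(1/\delta)/N}\}$. For every estimator $\check p$ based on $N$ samples there is $\theta\in[2/3,3/4]$ such that, under $\pi_\theta$,
\[
\Prob\Bigl[\|\check p-\pi_\theta\|_F>\frac{\varepsilon}{100}\|\pi_\theta\|_F\Bigr]>\delta.
\]
\end{theorem}

\begin{proof}
Let $\theta_0=2/3$ and $\theta_1=\theta_0+\Delta$, where $\Delta=\varepsilon/(12d)$. Then $g(\theta_1)\ge(1+\Delta)g(\theta_0)$, and \eqref{eq:isingnorm} gives
\[
\frac{\|\pi_{\theta_1}\|_F}{\|\pi_{\theta_0}\|_F}\ge1+\frac{(d-1)\Delta}2\ge1+\frac\varepsilon{32}>\frac{1+\varepsilon/100}{1-\varepsilon/100}.
\]
So the events $\mathcal E_j=\{\|\check p-\pi_{\theta_j}\|_F\le\varepsilon\|\pi_{\theta_j}\|_F/100\}$, $j=0,1$, are disjoint.

Let $\Prob_j=\pi_{\theta_j}^{\otimes N}$. Under $\pi_\theta$, the first spin and the $d-1$ indicators of $x_i=x_{i+1}$ are independent, and the indicators are Bernoulli$(\theta)$. Hence
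\[
\mathrm{KL}(\Prob_1\|\Prob_0)\le\frac{Nd\Delta^2}{\theta_0(1-\theta_0)}=\frac{N\varepsilon^2}{32d}\le\frac{\log(1/\delta)}{32}.
\]
The Bretagnolle--Huber inequality \cite[Chapter~2]{Tsybakov} states that $\Prob_0(\mathcal E^c)+\Prob_1(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\Prob_1\|\Prob_0)}$ for every event $\mathcal E$. Taking $\mathcal E=\mathcal E_0$ gives $\Prob_0(\mathcal E_0^c)+\Prob_1(\mathcal E_1^c)\ge\frac12\delta^{1/32}>2\delta$.
\end{proof}

\subsection{Sketches of high order}

The factor $\sqrt s$ in \eqref{eq:main} cannot be removed. In particular, the rate $d/\sqrt N$ that Theorem~\ref{thm:main} gives for arbitrary sketches is sharp for the algorithm.

\begin{prop}\label{prop:sharp}
There is an absolute constant $C'$ with the following property. For every power of two $2\le t\le d$, there are a density and sketches of order less than $t$ that satisfy Assumption~\ref{ass} with $K\le7$, $m=3$ and $s\le t$, and such that for all $N\ge C'td$,
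\[
\Prob\Bigl[\|\tilde p-p^*\|_F\ge\frac1{12}\sqrt{\frac{td}N}\,\|p^*\|_F\Bigr]\ge\frac18.
\]
\end{prop}

\begin{proof}
Let $p^*=\pi^{\otimes d}$ with $\pi=(\frac12,\frac14,\frac14)$. Put $\chi_i=1$ if $y_i=1$ and $\chi_i=-1$ otherwise. Under $p^*$ these are independent uniform signs. Split $[d]$ into blocks of size $t$, and let $g_i$ be the product of the $\chi_j$ over the other sites $j$ in the block of $i$. Take $T_i=(1+g_i)/2$ at the leaf $i$, and let all other sketches be the constant $1$.

All ranks equal one. At a leaf, $\Sigma_i=1/2$, $u_i=H_i=\pi$ and $\|p_i^\dagger\|_2=2\sqrt{8/3}$. At an internal node, $\Sigma_v=H_v=1$, $\|W_v\|_2\|p_v^\dagger\|_2=1$ and $\xi_v=0$. Thus $h=2$, $K\le7$ and $m=3$. Since $T_i$ takes values in $[0,1]$ and depends on $t-1$ variables, $s\le t$.

The tensor $F_{\{i\}}[z]$ is $\pi^{\otimes d}$ with its $i$-th factor replaced by $2z$, and $2\xi_i(y)=(1+g_i)(\delta_{y_i}-\pi)$. Since $\pi(y_i)/\|\pi\|^2-1=\chi_i/3$, we obtain
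\[
\frac{\langle\cL,p^*\rangle}{\|p^*\|_F^2}=\frac{\Xi}{3N},
\]
where $\Xi$ is a sum of $Nd/t$ independent copies of $X=\sum_{i=1}^t\chi_i+t\prod_{i=1}^t\chi_i$. We have $\E X=0$, $\E X^2=t+t^2$ and $|X|\le2t$. So $\E X^4\le4(\E X^2)^2$, and consequently $\E\Xi^2\ge Ndt$ and $\E\Xi^4\le4(\E\Xi^2)^2$. By the Paley--Zygmund inequality, $\Xi^2\ge\frac14\E\Xi^2$ with probability at least $9/64$. On that event $\|\cL\|_F\ge\frac16\sqrt{td/N}\,\|p^*\|_F$.

Now apply \eqref{eq:second} with $\delta=1/64$. If $C'$ is large enough, then \eqref{eq:N} holds and the right side of \eqref{eq:second} is at most $\frac1{12}\sqrt{td/N}\,\|p^*\|_F$. The triangle inequality completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With well-conditioned sketches of bounded order and rank, hierarchical tensor sketching attains the minimax relative Frobenius error $\sqrt{d\log(1/\delta)/N}$, without sample splitting or further training. We do not claim that the dependence on $K$ is optimal. This number can itself grow with $d$, for instance when the ranks grow, as they do on two-dimensional lattices. As in \cite{PCSK}, the ranks are taken as given. We also leave open whether a different estimator can always avoid the factor $\sqrt s$ in the relative Frobenius error.

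\appendix

\section{Preliminaries of Theorem~\ref{thm:main}}

We begin with a standard estimate.

\begin{lemma}\label{lem:mean}
Let $\bar X$ be the average of $N$ i.i.d.\ random vectors of Euclidean norm at most one. Then $\|\bar X-\E\bar X\|_{L^q}\le2\sqrt{q/N}$ for all $q\ge2$.
\end{lemma}

\begin{proof}
The variable $\|\bar X-\E\bar X\|$ has mean at most $N^{-1/2}$, and changing one vector changes it by at most $2/N$. By the bounded differences inequality \cite{McDiarmid}, $X=(\sqrt N\|\bar X-\E\bar X\|-1)_+$ satisfies $\Prob[X>t]\le e^{-t^2/2}$. Integrating this tail gives $\E X^q\le2^{q/2}\Gamma(q/2+1)\le q^{q/2}$.
\end{proof}

The rest of this section proves a moment inequality for polynomials of conditionally centered averages. Fix $q\ge2$, $s_0\ge1$ and functions $\zeta_v:\cX\to E_v$, $v\in\cN$, with
\begin{equation}\label{eq:zeta}
\|\zeta_v(y)\|\le1,\qquad\E\bigl[\zeta_v(Y)\mid Y_{[d]\setminus\cC_v}\bigr]=0,\qquad\Inf(\zeta_v)\le s_0.
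\end{equation}
Write $\zeta=(\zeta_v)_v$, $\bar\zeta=\frac1N\sum_{i=1}^N\zeta(y^i)$ and $\bar\zeta^-=\frac1N\sum_{i=2}^N\zeta(y^i)$. Let $\mathcal B$ be the convex set of all $c\in\prod_vE_v$ with $\|c_v\|\le1/N$ for every $v$. For a polynomial $g$ on $\prod_vE_v$ with values in a Euclidean space $\mathcal H$, define
\[
\tn g=\max_{c\in\mathcal B}\|g(\bar\zeta^-+c)\|_{L^q}.
\]
This is a seminorm, and it equals $\|g\|$ when $g$ is constant. Conditioning on $y^1$ shows that
\begin{equation}\label{eq:sandwich}
\min_{c\in\mathcal B}\|g(\bar\zeta^-+c)\|_{L^q}\le\|g(\bar\zeta)\|_{L^q}\le\tn g.
\end{equation}
We write $\partial_{w,\phi}$ for the derivative in the variable $z_w$ along $\phi\in E_w$.

\begin{lemma}\label{lem:stein}
Fix a level $l$, and suppose that $\tau=s_02^{l+1}/N$ satisfies $q\tau\le1$. Let
\[
G(z)=\sum_{v\in\cN_l}G_v(z)[z_v],
\]
where each linear map $G_v(z):E_v\to\mathcal H$ is a polynomial in the variables $z_w$ of level at most $l$. Suppose that for all $v\in\cN_l$, all $w$, and all unit vectors $\phi\in E_v$, $\phi'\in E_w$,
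\[
\tn{G_v[\phi]}\le\alpha,\qquad\tn{\partial_{w,\phi'}G}\le\alpha,\qquad\tn{\partial_{w,\phi'}G_v[\phi]}\le\beta.
\]
Then $\tn G\le3(\alpha\sqrt{q\tau}+\beta\tau)$.
\end{lemma}

\begin{proof}
Put $X=\tn G$ and $X_0=\|G(\bar\zeta)\|_{L^q}$. Fewer than $2^{l+1}$ nodes have level at most $l$. For $c,c'\in\mathcal B$, integration along the segment between them gives
\[
\|G(\bar\zeta^-+c)-G(\bar\zeta^-+c')\|_{L^q}\le2^{l+1}\cdot\frac2N\cdot\alpha\le2\alpha\tau.
\]
By \eqref{eq:sandwich}, $X\le X_0+2\alpha\tau$. If $X_0\le2q\alpha\tau$, then $X\le3q\alpha\tau\le3\alpha\sqrt{q\tau}$ and we are done. Otherwise $0<X\le(1+1/q)X_0$, so
\begin{equation}\label{eq:XX0}
X^q\le eX_0^q.
\end{equation}

Let $j(g)=\|g\|^{q-2}g$ for $g\in\mathcal H$. This map is continuously differentiable, and its derivative has norm at most $(q-1)\|g\|^{q-2}$. For $v\in\cN_l$, $\phi\in E_v$ and $c\in\mathcal B$, define
\[
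\Theta_v(\phi,c)=\E\bigl\langle G_v(\bar\zeta^-+c)[\phi],\,j(G(\bar\zeta^-+c))\bigr\rangle.
\]
This function is linear in $\phi$ and depends only on the $c_w$ of level at most $l$. If $\|\phi\|\le1$, the product rule and H\"older's inequality bound its derivative in $c_w$ along any unit vector, everywhere on $\mathcal B$, by
\[
\Omega=\beta X^{q-1}+(q-1)\alpha^2X^{q-2}.
\]

We have $X_0^q=\E\langle G(\bar\zeta),j(G(\bar\zeta))\rangle$. Expand the argument $\bar\zeta_v$ of $G_v(\bar\zeta)$ as an average over the samples. By symmetry all samples contribute equally, so
\[
X_0^q=\sum_{v\in\cN_l}\E\,\Theta_v\bigl(\zeta_v(Y),\zeta(Y)/N\bigr).
\]
On the other hand, $\E[\zeta_v(Y)\mid Y^{(v)}]=0$ by \eqref{eq:zeta}. Linearity in $\phi$ then gives
\[
\E\,\Theta_v\bigl(\zeta_v(Y),\zeta(Y^{(v)})/N\bigr)=0.
\]
Both $\zeta(Y)/N$ and $\zeta(Y^{(v)})/N$ lie in $\mathcal B$. Subtracting and using the derivative bound, we find
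\[
X_0^q\le\frac\Omega N\sum_{w\in\cN_0\cup\dots\cup\cN_l}\ \sum_{v\in\cN_l}\E\|\zeta_w(Y)-\zeta_w(Y^{(v)})\|\le\Omega\tau.
\]
With \eqref{eq:XX0} this gives $X^2\le e\tau(\beta X+q\alpha^2)$. Hence $X\le e\beta\tau+\alpha\sqrt{eq\tau}$.
\end{proof}

Fix $\Lambda\ge1$. We say that an $\mathcal H$-valued polynomial $g$ has \emph{size} $M$ if $g(z)=\sum_{R\subseteq\cN}g_R[z_R]$ with $g_R$ multilinear and
\[
\|g_R[z_R]\|\le M\prod_{v\in R}\Lambda\|z_v\|\qquad\text{for all }R\text{ and }z.
\]
Deleting terms preserves this property. If $g$ has size $M$ and $\|\phi\|=1$, then $\partial_{w,\phi}g$ has size $M\Lambda$ and does not depend on $z_w$.

\begin{lemma}\label{lem:chaos}
Suppose that $\eta=60\Lambda\sqrt{qs_0d/N}\le1$. Let $g$ have size $M$, and let $g_1(z)=\sum_vg_{\{v\}}[z_v]$ be its linear part. Then
\[
\tn{g-g(0)}\le M\eta,\qquad\tn{g-g(0)-g_1}\le M\eta^2.
\]
In particular $\tn g\le2M$.
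\end{lemma}

\begin{proof}
Put $\tau_l=s_02^{l+1}/N$, so that $q\tau_l\le1$ for all $l\le L$. Summing geometric series gives
\begin{equation}\label{eq:geom}
\sum_{l=0}^L\Lambda\sqrt{q\tau_l}\le\frac\eta{12},\qquad\sum_{l=0}^L\Lambda^2\tau_l\le\frac{\eta^2}{900}.
\end{equation}
Order the nodes by nondecreasing level, and group the nonempty sets $R$ by their last node. This gives
\[
g-g(0)=\sum_{l=0}^LG^{(l)},\qquad G^{(l)}(z)=\sum_{v\in\cN_l}G_v(z)[z_v],\qquad
G_v(z)[z_v]=\sum_{R:\ \max R=v}g_R[z_R].
\]
The map $G_v(z)$ depends only on variables that precede $v$, so $G^{(l)}$ has the form required in Lemma~\ref{lem:stein}.

We prove the first inequality, for all $M$ at once, by induction on the number of variables $z_v$ on which $g$ depends. It is trivial for constants. For unit $\phi,\phi'$, the polynomials $G_v[\phi]$, $\partial_{w,\phi'}G^{(l)}$ and $\partial_{w,\phi'}G_v[\phi]$ have sizes $M\Lambda$, $M\Lambda$ and $M\Lambda^2$. Each depends on fewer variables than $g$. By the induction hypothesis and $\eta\le1$, the seminorm of each is at most twice its size. Lemma~\ref{lem:stein} therefore applies to every $G^{(l)}$ with $\alpha=2M\Lambda$ and $\beta=2M\Lambda^2$. By \eqref{eq:geom},
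\[
\tn{g-g(0)}\le6M\Bigl(\frac\eta{12}+\frac{\eta^2}{900}\Bigr)\le M\eta.
\]

For the second inequality, apply the same decomposition to $g-g(0)-g_1$. Now $G_v[\phi]$ and $\partial_{w,\phi'}G^{(l)}$ have no constant term. By the first inequality we may take $\alpha=M\Lambda\eta$, again with $\beta=2M\Lambda^2$. This gives the bound $3M(\eta^2/12+2\eta^2/900)\le M\eta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The three lemmas below carry out the three steps described in Section~\ref{sec:idea}. Assumption~\ref{ass} is in force throughout. Let $\epsilon_v$ be the largest of $\|\hat B_v-B_v\|_F$, $\|\hat A_v-A_v\|_F$ and, if $v$ is internal, $\|\hat A_a-A_a\|_F$ and $\|\hat A_b-A_b\|_F$. Since $4^{1/q}\le2$, Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:eps}
\|\epsilon_v\|_{L^q}\le4\sqrt{q/N}\qquad\text{for all }q\ge2.
\end{equation}

\begin{lemma}\label{lem:trim}
If $\epsilon_v\le\sigma/8$ for all $v$, then $\tilde p=F(z)$ for some $z$ with
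\[
\|z_v-Z_v\|\le14h\epsilon_v^2/\sigma\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Fix a node and drop its index. Put $\epsilon_0=\|\hat A-A\|_F$ and write $\cP_r(\hat A)=\hat U\hat\Sigma\hat V^T$. By Weyl's inequality, $\|\hat\Sigma^{-1}\|_2\le8/(7\sigma)$. Hence
\[
(I-UU^T)\hat U=(I-UU^T)(\hat A-A)\hat V\hat\Sigma^{-1}
\]
has spectral norm at most $8\epsilon_0/(7\sigma)\le1/7$. It follows that $U^T\hat U$ is invertible, with inverse of norm at most $7/\sqrt{48}$. The same holds for $V$. Define
\[
U'=\hat U(U^T\hat U)^{-1},\qquad V'=\hat V(V^T\hat V)^{-1}.
\]
Then $U^TU'=V^TV'=I$. Since $U'-U=(I-UU^T)U'$, and likewise for $V$,
\begin{equation}\label{eq:frames}
\|U'-U\|_2\le2\epsilon_0/\sigma,\qquad\|V'-V\|_2\le2\epsilon_0/\sigma.
\end{equation}
The matrix $A'=U'^T\hat AV'=(U^T\hat U)^{-T}\hat\Sigma(V^T\hat V)^{-1}$ is invertible, and
\[
(\cP_r(\hat A))^\dagger=V'A'^{-1}U'^T.
\]

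Let $Q_v'=U_a'\otimes U_b'$ at an internal node and $Q_v'=I$ at a leaf. Put $B'=Q'^T\hat BV'$. In the network \eqref{eq:estimator}, move each factor $U'^T$ into the core of the parent. As $U_o'=1$, this shows that $\tilde p$ is the network with cores $B'A'^{-1}$. Thus $\tilde p=F(z)$ with $z=(B'A'^{-1}-H)\Sigma$ at each node.

By Lemma~\ref{lem:exact}(c) and the identities $U^TU'=I$, $V^TV'=I$, $Q^TQ'=I$, we have $U'^TAV'=\Sigma$ and $Q'^TBV'=H\Sigma$ exactly. So $A'=\Sigma+\Delta_A$ and $B'=H\Sigma+\Delta_B$, where
\[
\Delta_A=U'^T(\hat A-A)V',\qquad\Delta_B=Q'^T(\hat B-B)V'.
\]
With $\Delta=\Delta_B-H\Delta_A$ we obtain
\[
z=\Delta A'^{-1}\Sigma=\Delta-\Delta A'^{-1}\Delta_A.
\]
Definition \eqref{eq:ZL} and Lemma~\ref{lem:exact}(c) give
\[
Z=Q^T(\hat B-B)V-HU^T(\hat A-A)V,
\]
which is $\Delta$ with the primes removed.

Let $\epsilon=\epsilon_v$ and $\theta=2\epsilon/\sigma\le1/4$. By \eqref{eq:frames}, applied to $v$ and its children,
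\[
\|\Delta-Z\|\le h\bigl((1+\theta)^3-1\bigr)\epsilon\le4h\theta\epsilon=8h\epsilon^2/\sigma\le h\epsilon.
\]
As $\|Z\|\le h\epsilon$, we get $\|\Delta\|\le2h\epsilon$. Also $\|\Delta_A\|_2\le2\epsilon\le\sigma/4$, so $\|A'^{-1}\|_2\le4/(3\sigma)$ and $\|A'^{-1}\Delta_A\|_2\le3\epsilon/\sigma$. Altogether $\|z-Z\|\le(8+6)h\epsilon^2/\sigma$.
\end{proof}

We next bound the terms of \eqref{eq:expansion} relative to $p^*$.

\begin{lemma}\label{lem:coeff}
For all $R\subseteq\cN$ and all $z$:
\begin{enumerate}
\item[(a)] $\|F_R[z_R]\|_F\le\|p^*\|_F\prod_{v\in R}\kappa\|z_v\|$;
\item[(b)] if \eqref{eq:mixing} holds, then $|F_R[z_R]|\le p^*\prod_{v\in R}\psi\sigma^{-3}\|z_v\|$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The tensor $F_R[z_R]$ is the network with cores $z_v\Sigma_v^{-1}$ for $v\in R$ and $H_v$ for $v\notin R$. We use induction on $|R|$, the case $R=\emptyset$ being trivial.

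Choose $v\in R$ of largest level and let $f=F_{R\setminus\{v\}}[z_{R\setminus\{v\}}]$. No node of $R\setminus\{v\}$ lies in the subtree rooted at $v$. By Lemma~\ref{lem:exact}(b), this subtree contracts to $u_v=W_vH_v$ in the network for $f$. Thus $f(\cI_v;\cJ_v)=u_vM$ for a matrix $M$ determined by the remaining cores, and the unfolding of $F_R[z_R]$ is $W_vz_v\Sigma_v^{-1}M$. Every left inverse $p_v^-$ of $p_v$ satisfies $p_v^-u_v=\Sigma_v^{-1}$. Consequently
\begin{equation}\label{eq:operator}
F_R[z_R](\cI_v;\cJ_v)=W_v\,z_v\,p_v^-\,f(\cI_v;\cJ_v).
\end{equation}
Taking $p_v^-=p_v^\dagger$ gives $\|F_R[z_R]\|_F\le\kappa\|z_v\|\|f\|_F$, which proves (a).

For (b), take $p_v^-=\Sigma_v^{-1}\bar S_v^T$. If $|f|\le cp^*$, the column of $p_v^-f(\cI_v;\cJ_v)$ selected by $x$ has norm at most $c\nu_v(x)/\sigma$. At every node $w$, the definition of $u_w$ gives $\|u_w(x)\|\le\mu_w(x)/\sigma$. Hence $\|W_v(x)\|\le\mu_a(x)\mu_b(x)/\sigma^2$ at an internal node, while $\|W_v(x)\|=1$ at a leaf. In both cases \eqref{eq:mixing} and \eqref{eq:operator} give $|F_R[z_R]|\le c\psi\sigma^{-3}\|z_v\|p^*$.
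\end{proof}

It remains to combine these estimates with the moment inequality.

\begin{lemma}\label{lem:assemble}
Let $\omega$ be a weight, and let $\Lambda\ge1/\sigma$ satisfy
\[
\|F_R[z_R]\|_\omega\le\|p^*\|_\omega\prod_{v\in R}\frac{\Lambda\|z_v\|}h\qquad\text{for all }R\text{ and }z.
\]
Then the statement of Theorem~\ref{thm:main} holds with $\|\cdot\|_\omega$ in place of $\|\cdot\|_F$ and $\Lambda$ in place of $K$.
\end{lemma}

\begin{proof}
Put $\zeta_v=\xi_v/h$. Then $\|\zeta_v(y)\|\le1$, and $\zeta_v$ is conditionally centered by Lemma~\ref{lem:exact}(d). The total influence is subadditive and satisfies
\[
\Inf(f\otimes g)\le\|f\|_\infty\Inf(g)+\|g\|_\infty\Inf(f),
\]
where $\|f\|_\infty=\max_x\|f(x)\|$. So $\Inf(\bar\Phi_v)\le2s$ at an internal node, and the same holds at a leaf by Proposition~\ref{prop:inf}(b). Hence $\Inf(\xi_v)\le2s+(h-1)s+hs\le3hs$. Conditions \eqref{eq:zeta} thus hold with $s_0=3s$, and $Z=h\bar\zeta$.

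Let $q=4\lambda$, $M=\|p^*\|_\omega$, and
\[
\eta=60\Lambda\sqrt{\frac{3qsd}N},\qquad\gamma=\frac{896\,e\sqrt m\,\Lambda^2qd}N.
\]
If the constant in \eqref{eq:N} is large enough, then $\eta\le1$, $\gamma\le1/2$ and $2048\Lambda^2qd/N\le1/e$. The polynomial $g(z)=\sqrt\omega\,F(hz)$, with values in $\R^{\cX}$, has size $M$. Lemma~\ref{lem:chaos} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:mainpart}
\bigl\|\,\|F(Z)-p^*\|_\omega\bigr\|_{L^q}\le M\eta,\qquad
\bigl\|\,\|F(Z)-p^*-\cL\|_\omega\bigr\|_{L^q}\le M\eta^2.
\end{equation}

Let $\mathcal E$ be the event that $\epsilon_v\le\sigma/8$ for all $v$. By \eqref{eq:eps} and Markov's inequality,
\[
\Prob[\mathcal E^c]\le2d\Bigl(\frac{1024\Lambda^2q}N\Bigr)^{q/2}\le\Bigl(\frac{2048\Lambda^2qd}N\Bigr)^{q/2}\le e^{-q/2}.
\]
On $\mathcal E$, Lemma~\ref{lem:trim} gives $\sqrt\omega\,\tilde p=g(\bar\zeta+\rho)$ with $\|\rho_v\|\le14\Lambda\epsilon_v^2$. Since $g$ is affine in each variable,
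\[
g(\bar\zeta+\rho)-g(\bar\zeta)=\sum_{R\ne\emptyset}\partial_Rg(\bar\zeta)[\rho_R],
\]
where $\partial_R$ is the mixed derivative in the variables $z_v$, $v\in R$. Fix an orthonormal basis of each $E_v$. Let $X_R^2=\sum_\phi\|\partial_Rg(\bar\zeta)[\phi]\|^2$, where $\phi$ runs over the at most $m^{|R|}$ tuples of basis vectors. By the Cauchy--Schwarz inequality, on $\mathcal E$,
\[
\|\tilde p-F(Z)\|_\omega\le\mathcal R:=\sum_{R\ne\emptyset}X_R\prod_{v\in R}14\Lambda\epsilon_v^2.
\]

We bound the moments of $\mathcal R$ on the whole probability space. Let $|R|=k$. Each polynomial $\partial_Rg[\phi]$ has size $M\Lambda^k$. Lemma~\ref{lem:chaos} and the triangle inequality in $L^{q/2}$ give $\|X_R\|_{L^q}\le2M(\sqrt m\Lambda)^k$. H\"older's inequality and \eqref{eq:eps} give
\[
\Bigl\|\prod_{v\in R}\epsilon_v^2\Bigr\|_{L^q}\le\prod_{v\in R}\|\epsilon_v\|_{L^{2qk}}^2\le\Bigl(\frac{32qk}N\Bigr)^k.
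\]
There are at most $(2ed/k)^k$ sets of size $k$. Therefore
\begin{equation}\label{eq:remainder}
\|\mathcal R\|_{L^{q/2}}\le2M\sum_{k\ge1}\gamma^k\le4M\gamma.
\end{equation}

Each of the three random variables in \eqref{eq:mainpart} and \eqref{eq:remainder} exceeds $e$ times its bound with probability at most $e^{-q/2}$. Since $e^{-q/2}=\delta^2/e^2\le\delta/4$, with probability at least $1-\delta$ none of them does and $\mathcal E$ occurs. In that case
\[
\|\tilde p-p^*\|_\omega\le eM(\eta+4\gamma),\qquad\|\tilde p-p^*-\cL\|_\omega\le eM(\eta^2+4\gamma).
\]
The second inequality gives \eqref{eq:second}. The first gives \eqref{eq:main}, because under \eqref{eq:N},
\[
\frac{\sqrt m\,\Lambda^2d\lambda}N=\Lambda\sqrt{\frac{md\lambda}N}\cdot\Lambda\sqrt{\frac{d\lambda}N}\le\Lambda\sqrt{\frac{sd\lambda}N}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{PCSK} Y.~Peng, Y.~Chen, E.~M.~Stoudenmire, Y.~Khoo, Generative modeling via hierarchical tensor sketching, arXiv:2304.05305.

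\bibitem{TY} X.~Tang, L.~Ying, Solving high-dimensional Fokker--Planck equation with functional hierarchical tensor, J. Comput. Phys. 511 (2024) 113110.

\bibitem{TCY} X.~Tang, H.~Chen, L.~Ying, Variational inference and density estimation with non-negative tensor of hierarchical Tucker format, arXiv:2606.23949.

\bibitem{Qin} Z.~Qin, A.~Lidiak, Z.~Gong, G.~Tang, M.~B.~Wakin, Z.~Zhu, Error analysis of tensor-train cross approximation, arXiv:2207.04327.

\bibitem{THKY} X.~Tang, Y.~Hur, Y.~Khoo, L.~Ying, Generative modeling via tree tensor network states, arXiv:2209.01341.

\bibitem{Hur} Y.~Hur, J.~G.~Hoskins, M.~Lindsey, E.~M.~Stoudenmire, Y.~Khoo, Generative modeling via tensor train sketching, arXiv:2202.11788.

\bibitem{HKZ} D.~Hsu, S.~M.~Kakade, T.~Zhang, A spectral algorithm for learning hidden Markov models, J. Comput. System Sci. 78 (2012) 1460--1480.

\bibitem{PSX} A.~P.~Parikh, L.~Song, E.~P.~Xing, A spectral algorithm for latent tree graphical models, in: International Conference on Machine Learning, 2011.

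\bibitem{FRU} D.~P.~Foster, J.~Rodu, L.~H.~Ungar, Spectral dimensionality reduction for HMMs, arXiv:1203.6130.

\bibitem{Tomo} X.~Tang, H.~Chen, Y.~Khoo, L.~Ying, Sketch tomography: hybridizing classical shadow and matrix product state, arXiv:2512.03333.

\bibitem{PYKW} Y.~Peng, S.~Yang, Y.~Khoo, D.~Wang, Tensor density estimator by convolution-deconvolution, arXiv:2412.18964.

\bibitem{BGPV} A.~Bhattacharyya, S.~Gayen, E.~Price, N.~V.~Vinodchandran, Near-optimal learning of tree-structured distributions by Chow--Liu, arXiv:2011.04144.

\bibitem{DP} C.~Daskalakis, Q.~Pan, Sample-optimal and efficient learning of tree Ising models, arXiv:2010.14864.

\bibitem{HDG} A.~Hefny, C.~Downey, G.~J.~Gordon, Supervised learning for dynamical system learning, in: Advances in Neural Information Processing Systems, 2015.

\bibitem{Chatterjee} S.~Chatterjee, Stein's method for concentration inequalities, Probab. Theory Related Fields 138 (2007) 305--321.

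\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, N.~Zhivotovskiy, Sharper bounds for uniformly stable algorithms, in: Conference on Learning Theory, 2020.

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A.~Tropp, R.~Ward, Matrix concentration for products, Found. Comput. Math. 22 (2022) 1767--1799.

\bibitem{NS} N.~Nisan, M.~Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301--313.

\bibitem{FHKL} Y.~Filmus, H.~Hatami, N.~Keller, N.~Lifshitz, On the sum of the $L_1$ influences of bounded functions, Israel J. Math. 214 (2016) 167--192.

\bibitem{Tsybakov} A.~B.~Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

\bibitem{McDiarmid} C.~McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\end{thebibliography}

\end{document}
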